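\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Robot-Centric Sampling Can Unlearn a Perfect Policy:\\ Almost-Sure Failure and the Exact Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot can learn from trajectories driven by its supervisor (Human-Centric sampling, HC) or, as in DAgger, from labels on its own trajectories (Robot-Centric sampling, RC). Laskey et al.\ gave an example in which HC converges to the optimal policy while RC, initialized with $m$ demonstrations, fails with probability at least $ce^{-m}$. We show that RC can fail with probability $1$ for every $m$, and we determine exactly how bad its limit can be for every horizon $T\ge3$, every rate $\beta<1$ of supervisor mixing, and every level $\epsilon\in(0,1]$ of best-in-class HC error. Without mixing, the worst limit makes $T-1+\epsilon$ errors in $T$ steps, in environments where HC converges to a policy that makes at most $\epsilon$. Mixing has a sharp threshold at $(1-\beta)(T-1)=1$. Below it, the asymptotic loss of RC is $O(T\epsilon)$ for every policy class. Above it, any amount of label noise can make RC fail almost surely even though HC converges to a policy with zero loss. We also show that with $K$ policies and no mixing, RC can multiply the HC training error by about $T^K$, and that a larger factor has probability exponentially small in $m$.
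\end{abstract}

\section{Introduction}
In Learning from Demonstrations (LfD), a robot fits a policy to states labeled by a supervisor. Following Laskey et al.~\cite{laskey}, we call the sampling Human-Centric (HC) when the supervisor generates the states and Robot-Centric (RC) when the learned policy does. The standard RC algorithm is DAgger~\cite{dagger}, which repeatedly executes the current policy and refits on all labels gathered so far. It may also hand control to the supervisor with probability $\beta$ at each step.

Laskey et al.\ proved that RC can be inconsistent where HC is consistent. Their example has three steps and two policies, with losses $1/2$ and $1$. Starting from $m$ demonstrations, RC settles on the worse policy with probability at least $ce^{-m}$. This failure needs an unrepresentative sample and becomes rare as $m$ grows. One could therefore hope that RC is safe given enough demonstrations, a moderate amount of mixing, or a class that fits the demonstrations well. We show that these three precautions do not suffice, even in combination.

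First, we make the failure certain and find its exact size. Suppose that some policy in the class makes at most $\epsilon$ errors per demonstration on average. We give an explicit function $\Lambda(\epsilon)$ that bounds the loss of every limit of RC. We then construct environments in which RC comes arbitrarily close to this bound with probability $1$, for all $m$ at once, while HC converges to the unique optimum (Theorem~\ref{thm:main}). For $\beta=0$ we have $\Lambda(\epsilon)=T-1+\epsilon$. For $\beta=1/2$ and $T\ge5$ we have $\Lambda(\epsilon)=T$, so the limit of RC can be wrong at almost every step. With noisy labels both statements extend to $\epsilon=0$, where HC converges to a policy that reproduces the supervisor's trajectories exactly.

Next, we determine how much mixing prevents this. The deciding quantity is $\kappa=(1-\beta)(T-1)$, the expected number of transitions per trajectory that the robot controls. If $\kappa<1$, the asymptotic loss of RC is at most $(T+1)\epsilon/(1-\kappa)$, whether or not its iterates converge (Theorem~\ref{thm:mix}). If $\kappa\ge1$, no bound that vanishes with $\epsilon$ is possible.

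Finally, we study classes of $K$ policies. HC multiplies its training error by at most $T$. Without mixing, RC can multiply it by about $T^K$ with probability $1$, and by more only with probability exponentially small in $m$ (Theorem~\ref{thm:size}).

\section{Related Work}
We review the theory of the two sampling methods and the origins of our proof ideas.

\noindent\textbf{HC.} Supervised imitation goes back to Pomerleau~\cite{alvinn}. Ross and Bagnell~\cite{rb10} showed that its per-step error can compound quadratically in $T$. Foster et al.~\cite{foster} showed that when the class contains the supervisor, interaction gives no worst-case statistical improvement over HC with the logarithmic loss. Rohatgi et al.~\cite{rohatgi} study misspecified classes. Recent work identifies advantages of interaction under misspecification~\cite{zhang} and with noisy experts~\cite{sriraman}. Our separation runs in the opposite direction.

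\noindent\textbf{RC.} The guarantee of Ross et al.~\cite{dagger} is relative to the best loss on the states that DAgger happened to visit. Laskey et al.~\cite{laskey} pointed out that a poor policy can be the best fit to its own states, and we build on this observation. Li and Zhang~\cite[Prop.~7]{lizhang} give a two-policy example, for an advantage-based loss, in which low regret forces suboptimal play. Liu et al.~\cite{liu} show that DAgger-style distillation can retain a high-risk policy although a nearly perfect one is available. Their example has two policies and two steps, and it fails with constant probability because a random initialization selects the bad policy. In our examples RC fails almost surely, even if it starts at the optimum.

Cheng and Boots~\cite{cheng} first showed that aggregation can be repelled by an optimal policy. In their two-step quadratic problem, the iterates diverge from any perturbed initialization. They prove convergence for smooth, strongly convex losses when a problem-dependent stability constant is below $1$; see also~\cite{lee}. Performative prediction has a similar threshold~\cite{perdomo}, and there a stable point can maximize the true risk~\cite{miller}. Our threshold depends only on $T$ and $\beta$, requires no convexity or smoothness, and comes with the exact worst-case loss in terms of the HC error.

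\noindent\textbf{Iterated Dominance.} Lemma~\ref{lem:ladder} is a version of the principle that adaptive learners discard iteratively dominated strategies~\cite{milgrom}. Dividing a large change into pieces that a small incentive can drive, as in Lemma~\ref{lem:amp}, is an idea of Abreu and Matsushima~\cite{abreu}. The spread of behavior from rare types to common ones resembles the contagion argument of Rubinstein~\cite{rubinstein}.

\section{Problem Statement and Background}\label{sec:PS}
We use the setting of~\cite{laskey}, with the $0/1$ loss of their theorem.

\noindent\textbf{Modeling Choices and Assumptions.} An environment consists of a countable state space $\mathcal X$, a finite set $\mathcal U$ of at least two controls, an initial distribution, stationary Markov dynamics, and a supervisor $\pi^*:\mathcal X\to\mathcal U$. A trajectory has $T\ge3$ states $x_1,\dots,x_T$, each of which receives a label. The label at $x$ is $\pi^*(x)$, except that with probability $\nu\in[0,1)$ it is independently replaced by a uniformly random control. Noise affects only the recorded labels, and $\nu=0$ is allowed unless stated otherwise.

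\noindent\textbf{Policies and Rollouts.} A policy is a map $\theta:\mathcal X\to\mathcal U$, and $\Theta$ is a class of policies. Convergence of policies is pointwise. We write $e_\theta(x)=\ind\{\theta(x)\ne\pi^*(x)\}$, and say that $\theta$ errs at $x$ when this equals $1$. In a \emph{$\beta$-rollout} of a policy $\phi$, an independent coin at each step gives control to the supervisor with probability $\beta$ and to $\phi$ otherwise. Set
\[
\eta=1-\beta,\qquad \kappa=\eta(T-1).
\]

\noindent\textbf{Objective.} We consider the expectation of $\sum_{t=1}^Te_\theta(x_t)$ under three distributions:
\begin{itemize}
\item $J(\theta)$, the \emph{loss}, when $\theta$ runs unassisted;
\item $H(\theta)$, the \emph{HC error}, when the supervisor runs;
\item $M(\phi,\theta)$, under a $\beta$-rollout of $\phi$.
\end{itemize}
The goal is to minimize $J$ over $\Theta$. In this notation the compounding bound of~\cite{rb10} reads $J\le TH$.

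\noindent\textbf{RC.} Let $S_N(\theta)$ count the labels in the first $N$ trajectories that disagree with $\theta$. Starting from any $\theta_0\in\Theta$, iteration $N\ge1$ has two steps.

\subsubsection{Step 1} Collect and label a $\beta_N$-rollout of $\theta_{N-1}$.

\subsubsection{Step 2} Choose $\theta_N\in\arg\min_{\theta\in\Theta}S_N(\theta)$. Ties may be broken using the past and independent randomness.

The schedule $(\beta_N)$ is deterministic and satisfies
\[
\beta_1=\dots=\beta_m=1,\qquad \beta_N\ge\beta,\qquad \beta_N\to\beta .
\]
Thus the first $m\ge1$ trajectories are demonstrations. The case $\beta=0$ includes the procedure analyzed in~\cite{laskey} and all schedules that decay to zero.

Some of our results allow \emph{approximate minimization}, meaning that $S_N(\theta_N)\le\min_\Theta S_N+o(N)$ almost surely. This covers refitting in bounded batches and regularizers of size $o(N)$.

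\noindent\textbf{HC.} HC is the same procedure with $\beta_N=1$ for all $N$.

\section{Theoretical Analysis}
We state the main theorem in Section~\ref{sec:cons} and prove it in Sections~\ref{sec:upper}--\ref{sec:perfect}. We then turn to mixing and to the size of the class.

\subsection{Algorithm Consistency}\label{sec:cons}
To see how RC can abandon a good policy, consider a car that meets one of many junctions, where junction $j+1$ occurs $r>1$ times as often as junction $j$. The supervisor always keeps to the main road. Policy $j$ turns off at all junctions up to $j$, and drives correctly only on the side roads numbered below $j$. Replacing policy $j$ by policy $j+1$ repairs side road $j$ at the cost of a wrong turn at junction $j+1$.

HC never visits a side road, so it sees only the cost. While running policy $j$, RC collects $\kappa$ labels on side road $j$ for every $r$ labels at junction $j+1$. If $\kappa>r$, it makes the replacement. It then faces the same choice on a scale $r$ times larger.

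To describe how far this can go, define (with $0^0=1$)
\begin{align*}
g&=\min_{1\le h\le T}\sum_{j=1}^h\beta^{j-1}\bigl(1-\eta(T-j)\bigr),\qquad s=\sum_{j=1}^{T-1}\eta^j,
\end{align*}
and let $\Lambda(\epsilon)$ be the value of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad& p+(T-1)q\\
\text{subject to}\quad& 0\le q\le p\le1,\quad gp+sq\le\epsilon .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $T\ge3$, $\beta,\nu\in[0,1)$, $\epsilon\in[0,1]$ and $\delta>0$. If $\epsilon=0$, assume that $\kappa>1$ and $\nu>0$. Then there are an environment, a class $\Theta$, and distinct $\theta^*,\theta^\dagger\in\Theta$ such that, under every tie-breaking rule:
\begin{itemize}
\item $\theta^*$ is the unique minimizer of $J$, and both $J(\theta^*)$ and $H(\theta^*)$ are at most $\epsilon$;
\item HC converges to $\theta^*$ with probability $1$;
\item for every $m$ and every schedule with limit $\beta$, RC converges to $\theta^\dagger$ with probability $1$, and $J(\theta^\dagger)\ge\Lambda(\epsilon)-\delta$.
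\end{itemize}
If $\epsilon>0$, the environment and class are finite, there are three controls, and approximate minimization is allowed. If $\epsilon=0$, there are two controls.

Conversely, for all $\beta,\nu\in[0,1)$ and $\epsilon\in[0,1]$, take any environment and any class containing a policy with $H\le\epsilon$. With probability $1$, if RC converges to a policy $\theta$, then $J(\theta)\le\Lambda(\epsilon)$.
\end{theorem}

The program is easy to evaluate. We always have $g\le1-\kappa$ and $s\le\kappa$, and $g=1-\kappa$ when $\kappa\le1$ or $\beta=0$. Hence
\begin{align}
T\epsilon\le\Lambda(\epsilon)&\le T\epsilon/(1-\kappa) &&\text{if }\kappa<1,\notag\\
\Lambda(\epsilon)&=\min\Bigl\{T,\,1+(T-1)\frac{\epsilon-g}{s}\Bigr\} &&\text{if }\kappa\ge1.\label{eq:super}
\end{align}
In particular $\Lambda(\epsilon)=T-1+\epsilon$ when $\beta=0$. If $\beta\kappa\ge1$, then $s\le1/\beta-1\le\kappa-1\le-g$, so $\Lambda(\epsilon)=T$.

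\subsection{The Upper Bound}\label{sec:upper}
We place all rollouts on one probability space. Let $\omega$ consist of the initial state and an independently drawn successor for every triple $(t,x,u)$. Given $\omega$, the dynamics are deterministic. Let $x_1^*,\dots,x_T^*$ be the supervisor's path.

In a $\beta$-rollout of $\phi$, let $D$ be the first time at which the executed control differs from the supervisor's, with $D=T$ if there is no such time. Put $V(\phi)=\E[T-D]$. Since $x_t=x_t^*$ for $t\le D$,
\begin{equation}\label{eq:couple}
\E\sum_{t\le D}e_\theta(x^*_t)\le M(\phi,\theta)\le H(\theta)+V(\phi).
\end{equation}

Let $M_n(\theta)$ be the conditional expectation, given the past, of the number of errors of $\theta$ on trajectory $n$. Also let
\[
\bar M_N(\theta)=\frac1N\sum_{n=1}^{N}M(\theta_{n-1},\theta).
\]

\begin{lemma}\label{lem:avg}
The function $M$ is jointly continuous. For every $\beta\in[0,1]$, even under approximate minimization, almost surely
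\begin{equation}\label{eq:leader}
\bar M_N(\theta_N)\le\inf_{\theta\in\Theta}\bar M_N(\theta)+o(1).
\end{equation}
In particular, under HC, $H(\theta_N)\to\inf_\Theta H$ almost surely.
\end{lemma}

\begin{proof}
Fix $\alpha>0$. Given $\omega$, only finitely many states are reachable within the horizon. So some finite set $F$ contains all of them with probability at least $1-\alpha$. Changing $\phi$ and $\theta$ outside $F$ changes $M(\phi,\theta)$ by at most $T\alpha$, which proves continuity.

The $n$th increment of $S_N(\theta)$ has conditional mean $(1-\nu)M_n(\theta)+c_\nu$, where $c_\nu=T\nu(1-1/|\mathcal U|)$. Coupling the coins gives $|M_n(\theta)-M(\theta_{n-1},\theta)|\le T^2(\beta_n-\beta)$. By the strong law for bounded martingale differences,
\[
\Delta_N(\theta):=S_N(\theta)/N-(1-\nu)\bar M_N(\theta)-c_\nu\to0
\]
almost surely for each of the finitely many policies that equal $\pi^*$ outside $F$. Every policy agrees on $F$ with one of these, and the fraction of trajectories that leave $F$ has limit superior at most $\alpha$. Thus $\limsup_N\sup_\theta|\Delta_N(\theta)|\le2T\alpha$. Letting $\alpha\downarrow0$ along a sequence gives uniform convergence, and \eqref{eq:leader} follows.
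\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Let $\theta^\circ\in\Theta$ have $H(\theta^\circ)\le\epsilon$, and suppose that $\theta_N\to\theta$. Lemma~\ref{lem:avg} and \eqref{eq:couple} give
\begin{equation}\label{eq:stable}
M(\theta,\theta)\le M(\theta,\theta^\circ)\le\epsilon+V(\theta).
\end{equation}
We bound $M(\theta,\theta)-V(\theta)$ from below for a fixed $\theta$, conditionally on $\omega$. Let $R$ be the number of errors of $\theta$ on its own unassisted path. If $R=0$, the contribution is zero. Otherwise let $t_1<\dots<t_h$ be the times at which $\theta$ errs on the supervisor's path. Then $h\ge1$ and $t_j\ge j$.

A $\beta$-rollout of $\theta$ has $D\ge t_j$ with probability $\beta^{j-1}$, and it first deviates at $t_j$ with probability $\beta^{j-1}\eta$. So the expected number of errors up to time $D$, minus the expectation of $T-D$, equals
\[
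\sum_{j=1}^h\beta^{j-1}\bigl(1-\eta(T-t_j)\bigr)\ge g .
\]

Now let $1\le i<R$. With probability $\eta^i$, the coins give the robot control at the times of the first $i$ errors on its own path. The rollout then follows that path to error number $i+1$, which comes after $D=t_1$. Hence the expected number of errors after $D$ is at least
\[
\sum_{i=1}^{R-1}\eta^i\ge s\,\frac{R-1}{T-1},
\]
where the inequality holds because $\eta^i$ is nonincreasing in $i$.

Put $p=\Prob(R\ge1)$ and $q=\E(R-1)_+/(T-1)$, so that $0\le q\le p\le1$. Averaging over $\omega$ and using \eqref{eq:stable} gives $gp+sq\le\epsilon$. Therefore $J(\theta)=\E R=p+(T-1)q\le\Lambda(\epsilon)$.
\end{proof}

\subsection{From Rare Failure to Certain Failure}\label{sec:amp}
Call a sequence of policies $\phi_0,\dots,\phi_L$ a \emph{ladder} if
\begin{equation}\label{eq:ladder}
M(\phi_k,\phi_{i+1})<M(\phi_k,\phi_i)\quad\text{for all }i<L,\ k\ge i .
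\end{equation}

\begin{lemma}\label{lem:ladder}
Let $\Theta$ contain a ladder $\phi_0,\dots,\phi_L$, and allow approximate minimization. Almost surely, if $\theta_N$ lies in the ladder for all large $N$, then $\theta_N=\phi_L$ for all large $N$.
\end{lemma}

\begin{proof}
Suppose that eventually $\theta_N\in\{\phi_i,\dots,\phi_L\}$, where $i<L$. By \eqref{eq:ladder}, $\liminf_N[\bar M_N(\phi_i)-\bar M_N(\phi_{i+1})]>0$. By \eqref{eq:leader}, eventually $\theta_N\ne\phi_i$. Now induct on $i$.
\end{proof}

We build ladders in \emph{tree environments}. A type is drawn at the start of a trajectory, and the state is the type together with the word of controls executed so far. The supervisor's control is named $0$ at every state, and a policy plays $0$ wherever we do not say otherwise. A \emph{mixture} of environments is their disjoint union, with the initial component chosen at random. In a mixture, $J$, $H$ and $M$ are weighted averages over the components.

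Call a pair of policies $(A,B)$ a \emph{trap} if $H(A)<H(B)$ and $J(A)<J(B)$, but $M(B,B)<M(B,A)$. The two policies in~\cite{laskey} form a trap. The next lemma constructs traps that are as bad as the converse permits.

\begin{lemma}\label{lem:trap}
Under the hypotheses of the first part of Theorem~\ref{thm:main}, some finite environment has a trap with $J(B)\ge\Lambda(\epsilon)-\delta/2$ and $H(A)=J(A)=\alpha$. If $\epsilon>0$, then $\alpha<\epsilon$ and there are three controls. If $\epsilon=0$, then $\alpha=0$ and there are two.
\end{lemma}

\begin{proof}
Move an optimal point of \eqref{eq:lp} slightly toward $(\epsilon/2,0)$ if $\epsilon>0$. If $\epsilon=0$, then $g<0$, and we move it toward $(1,0)$. This gives a feasible $(p,q)$ with $q<p$, $gp+sq<\epsilon$, and objective at least $\Lambda(\epsilon)-\delta/2$. Moreover,
\[
gp+sq\le p-\kappa(p-q)<p .
\]
So we can choose $\alpha\ge0$ with $gp+sq<\alpha<p$, taking $\alpha<\epsilon$ if $\epsilon>0$ and $\alpha=0$ otherwise. Let $h$ attain the minimum defining $g$.

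The type is an independent pair $(y,z)$. Here $y$ is Bernoulli$(\alpha)$, and $z$ equals $0,1,2$ with probabilities $1-p$, $p-q$, $q$. The policies are as follows.
\begin{itemize}
\item $A$ plays $2$ at the empty word if $y=1$. It plays $1$ at every word that contains a $1$.
\item If $z\ge1$, then $B$ plays $1$ at the words $0^j$, $0\le j<h$. If $z=2$, it also plays $1$ at all words $1^j$.
\end{itemize}
Control $2$ can be omitted when $\alpha=0$. We have $H(A)=J(A)=\alpha$, while $H(B)=hp$ and $J(B)=p+(T-1)q$ both exceed $\alpha$. In a rollout of $B$, policy $A$ errs at every step after the first deviation. Therefore
\begin{align*}
M(B,A)&=\alpha+p\sum_{j=1}^h\beta^{j-1}\eta(T-j),\\
M(B,B)&=p\sum_{j=1}^h\beta^{j-1}+qs .
\end{align*}
Subtracting, $M(B,B)-M(B,A)=gp+sq-\alpha<0$.
\end{proof}

RC may never enter a given trap. However, every trap can be turned into a ladder with the same horizon and nearly the same losses at its two ends.

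\begin{lemma}\label{lem:amp}
Let $(A,B)$ be a trap, $\beta<1$ and $\gamma\in(0,1)$. There is an environment with the same controls and horizon, finite if the original one is, that has a ladder $\phi_0,\dots,\phi_L$ with
\[
G(\phi_j)=(1-\gamma)\Bigl[\tfrac{L-j}{L}G(A)+\tfrac jLG(B)\Bigr]+\gamma c_G
\]
for $G\in\{H,J\}$. Here $c_G\in[0,1]$ does not depend on $j$.
\end{lemma}

\begin{proof}
Choose an even $L>8T^2/(\gamma\eta)^2$. Mix $L$ copies of the given environment, each of weight $(1-\gamma)/L$, with an auxiliary tree environment of weight $\gamma$. Policy $\phi_j$ plays $B$ on copies $1,\dots,j$ and $A$ on the others.

The auxiliary type is a uniform vector $(\xi_0,\dots,\xi_L)\in\{\pm1\}^{L+1}$. Define
\[
\psi_j=\operatorname{sign}\Bigl(\sum_{\ell\ge j}\xi_\ell-\sum_{\ell<j}\xi_\ell\Bigr).
\]
The sum has an odd number of terms, so $\psi_j$ is uniform on $\{\pm1\}$. The coordinate $\xi_k$ affects $\psi_j$ exactly when the other $L$ terms cancel. This has probability $\rho=2^{-L}\binom{L}{L/2}\ge1/\sqrt{2L}$. Hence $\E[\xi_k\psi_j]$ equals $\rho$ if $k\ge j$ and $-\rho$ if $k<j$.

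On the auxiliary component, $\phi_j$ plays $1$ at the empty word if $\xi_j=1$, and plays $1$ at the word $1$ if $\psi_j=1$. On this component, therefore,
\[
M(\phi_k,\phi_j)=\tfrac12+\tfrac\eta4\bigl(1+\E[\xi_k\psi_j]\bigr),
\]
while $H(\phi_j)=1/2$ and $J(\phi_j)=(3+\rho)/4$. This gives the stated formula for $G$.

It remains to check \eqref{eq:ladder}. The policies $\phi_i$ and $\phi_{i+1}$ differ only on copy $i+1$ and on the auxiliary component. If $k>i$, the auxiliary terms are equal, and
\begin{multline*}
M(\phi_k,\phi_{i+1})-M(\phi_k,\phi_i)\\
=\tfrac{1-\gamma}{L}\bigl(M(B,B)-M(B,A)\bigr)<0 .
\end{multline*}
If $k=i$, the difference is at most $T/L-\gamma\eta\rho/2$, which is negative by the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\epsilon>0$]
Apply Lemma~\ref{lem:amp} to the trap of Lemma~\ref{lem:trap}, with $\gamma<\min\{\epsilon-\alpha,\delta/(2T)\}$. Let $\Theta$ be the ladder, $\theta^*=\phi_0$ and $\theta^\dagger=\phi_L$. Both $H$ and $J$ increase strictly along the ladder, and both are at most $\alpha+\gamma<\epsilon$ at $\phi_0$. HC converges to $\phi_0$ by Lemma~\ref{lem:avg}, and RC converges to $\phi_L$ by Lemma~\ref{lem:ladder}. Finally, $J(\phi_L)\ge J(B)-\gamma T\ge\Lambda(\epsilon)-\delta$.
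\end{proof}

\subsection{Unlearning a Perfect Policy}\label{sec:perfect}
No policy beats a zero-loss policy in expectation on its own rollouts, so a finite ladder cannot start at one. We use a ladder that extends downward without end, and show that RC eventually gets onto it.

Fix $r\in(1,\kappa)$. The \emph{junction environment} has controls $\{0,1\}$ and integer types $\ell\le0$, with probabilities $a_\ell=(1-1/r)r^\ell$. For $j\in\{-\infty\}\cup\{\dots,-1,0\}$, the policy $\chi_j$ plays $1$
\begin{itemize}
\item at the empty word, if $\ell\le j$;
\item at every word that begins with $1$, if $\ell\ge j$.
\end{itemize}
Then $H(\chi_{-\infty})=J(\chi_{-\infty})=0$, and $\chi_j\to\chi_{-\infty}$ as $j\to-\infty$. For finite indices,
\begin{equation}\label{eq:junction}
\begin{aligned}
H(\chi_j)&=\textstyle\sum_{\ell\le j}a_\ell,\\
J(\chi_j)&=H(\chi_j)+(T-1)a_j,\\
M(\chi_k,\chi_j)&=H(\chi_j)+\kappa\textstyle\sum_{j\le\ell\le k}a_\ell .
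\end{aligned}
\end{equation}
In particular, for $k\ge i$,
\begin{equation}\label{eq:rung}
M(\chi_k,\chi_{i+1})-M(\chi_k,\chi_i)=-(\kappa-r)a_i<0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\epsilon=0$]
\emph{Construction.} Choose $\lambda,\gamma\in(0,1)$ with $(\lambda+\gamma)T<\delta/2$ and $2\gamma<\lambda(\kappa-r)a_{-1}$. Lemmas~\ref{lem:trap} and~\ref{lem:amp} give a two-control environment with a ladder $\phi_0,\dots,\phi_L$. In it, let $\bar\phi$ play $A$ on every copy and $0$ on the auxiliary component. Then $H(\bar\phi)=J(\bar\phi)=0$, and $M(\phi,\phi_0)\le M(\phi,\bar\phi)+2\gamma$ for every $\phi$.

Mix the junction environment, with weight $\lambda$, and this environment, with weight $1-\lambda$. Writing a policy as a pair of policies for the two components, let $\Theta$ consist of
\[
\pi_j=\begin{cases}(\chi_j,\bar\phi),&-\infty\le j<0,\\(\chi_0,\phi_j),&0\le j\le L.\end{cases}
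\]
Take $\theta^*=\pi_{-\infty}$ and $\theta^\dagger=\pi_L$. Then $J(\theta^\dagger)\ge J(B)-(\lambda+\gamma)T\ge\Lambda(0)-\delta$.

The inequality $M(\pi_k,\pi_{i+1})<M(\pi_k,\pi_i)$ holds for all finite $i<L$ and $k\ge i$. For $i\le-2$ it follows from \eqref{eq:rung}, for $i=-1$ from \eqref{eq:rung} and the choice of $\gamma$, and for $i\ge0$ from Lemma~\ref{lem:amp}. So $\pi_i,\dots,\pi_L$ is a ladder for every finite $i$.

\emph{HC.} We have $H(\theta^*)=J(\theta^*)=0$. For finite $j$, both $H(\pi_j)$ and $J(\pi_j)$ are at least $\lambda r^{\min\{j,0\}}$. Thus $\theta^*$ is the unique minimizer. By Lemma~\ref{lem:avg}, the index of the HC iterate tends to $-\infty$, so the iterate converges to $\theta^*$.

\emph{RC.} Let $E$ be the event that, for some finite $i$, all but finitely many RC iterates have index at least $i$. By Lemma~\ref{lem:ladder}, it suffices to show that $\Prob(E)=1$. Let $\mathcal F_N$ be the history through iteration $N$. We will find $c>0$ such that $\Prob(E\mid\mathcal F_N)\ge c$ for all large $N$. This is enough, since $\Prob(E\mid\mathcal F_N)\to\ind_E$ almost surely by L\'evy's zero--one law.

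Choose $\eta'<\eta$ with $\eta'(T-1)>r$, and take $N$ so large that $1-\beta_n\ge\eta'$ for all $n>N$. Given $\mathcal F_N$, choose $i\le-1$ such that no junction type $\ell\le i$ has yet appeared. The policies $\pi_j$ with $j\le i$ differ only on such types, so they are all tied at time $N$.

Call a later trajectory \emph{relevant} if it has a junction type $\ell\le i$. Almost surely there are infinitely many, and we condition on their times. For each relevant trajectory, define:
\begin{itemize}
\item $d=i-\ell$, so that $\Prob(d\ge k)=r^{-k}$;
\item $\sigma=1$ if the first coin selects the robot, and $\sigma=0$ otherwise;
\item $\zeta_t=1$ if label $t$ is correct, and $\zeta_t=-1$ otherwise.
\end{itemize}
These variables are independent, within and across trajectories, and they do not depend on the policy being executed. Also $\E\sigma\ge\eta'$ and $\E\zeta_t=1-\nu$. For $b\in\{1,2,\dots,\infty\}$, put
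\[
Y_b=-\ind\{d<b\}\,\zeta_1+\ind\{1\le d\le b\}\,\sigma\sum_{t=2}^T\zeta_t .
\]
If the executed policy has index at least $i$, the trajectory changes $S(\pi_{i-b})-S(\pi_i)$ by exactly $Y_b$. If $d=0$, this is true whichever policy is executed. We have $|Y_b|\le T$. Since $\Prob(1\le d\le b)=\Prob(d<b)/r$, we also have
\[
\E Y_b\ge\mu:=(1-\nu)\Bigl(1-\frac1r\Bigr)\Bigl(\frac{\eta'(T-1)}r-1\Bigr)>0 .
\]

Choose an integer $k_0\ge1$ such that
\[
\sum_{k\ge k_0/T}k\bigl(r^{-k}+e^{-k\mu^2/(2T^2)}\bigr)\le\tfrac12 .
\]
Let $E_1$ be the event that each of the first $k_0$ relevant trajectories has $d=0$ and $\zeta_1=-1$. Each of them then has $Y_b=1$ for all $b$. This event has probability $c_1=((1-1/r)\nu/2)^{k_0}>0$.

Let $E_2$ be the event that, for all $b$ and all $k\ge k_0/T$, the sum of $Y_b$ over the next $k$ relevant trajectories is nonnegative. Fix $k$. Except with probability at most $kr^{-k}$, all $k$ values of $d$ are below $k$, and then $Y_b=Y_k$ for every $b\ge k$. For each $b\le k$, Hoeffding's inequality bounds the probability of a negative sum by $e^{-k\mu^2/(2T^2)}$. Hence $\Prob(E_2)\ge1/2$. The events $E_1$ and $E_2$ are independent.

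On $E_1\cap E_2$, every nonempty partial sum of every sequence $Y_b$ is positive. Indeed, the sum first climbs to $k_0$, cannot reach zero in fewer than $k_0/T$ further steps, and is at least $k_0$ thereafter. The first relevant trajectory has $d=0$, so after it $\pi_i$ is strictly better on the data than every policy of lower index. As long as this persists, the iterate has index at least $i$, and the next changes are again given by the $Y_b$. By induction it persists forever. Thus $\Prob(E\mid\mathcal F_N)\ge c_1/2$, a constant that depends on neither $N$ nor $i$.
\end{proof}

\noindent\textbf{A simple class suffices.} The same proof applies to the junction environment alone. At each state $\chi_j$ is monotone in $j$, so this class has VC dimension $1$. Its RC limit has loss $J(\chi_0)=T-(T-1)/r$. For $\beta=0$, this already tends to $\Lambda(0)=T-1$ as $r\uparrow\kappa$.

\noindent\textbf{The role of noise.} If $\epsilon=\nu=0$, a rule that breaks ties in favor of $\theta^*$ never leaves it, so the hypothesis $\nu>0$ cannot simply be dropped. The conclusion does hold for $\nu=0$ if ties go to the largest index. The iterate then has index at least $i$ until the first relevant trajectory. We let $E_1$ require $d=1$ and $\sigma=1$, which gives $Y_b\ge T-2\ge1$, and argue as before.

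With this tie-breaking rule and any $\nu$, the iterates $\theta_N$, $N\ge1$, take finitely many values and never equal $\theta^*$. So even the best iterate, which is what the original DAgger returns~\cite{dagger}, almost surely has loss bounded away from zero.

\subsection{How Much Mixing Is Needed}
By \eqref{eq:super}, $\Lambda(\epsilon)\ge1$ whenever $\kappa\ge1$. In that range, Theorem~\ref{thm:main} rules out any guarantee for RC that vanishes with $\epsilon$. For $\kappa<1$ such a guarantee holds, without assuming that RC converges.

\begin{theorem}\label{thm:mix}
Let $\kappa<1$, and let $\Theta$ be any class containing a policy with $H\le\epsilon$. Then, even under approximate minimization, the RC iterates almost surely satisfy
\[
\limsup_{N\to\infty}J(\theta_N)\le\frac{(T+1)\epsilon}{1-\kappa}.
\]
\end{theorem}

\begin{proof}
Put $f_t(\theta)=\E\,e_\theta(x_t^*)$ and $U(\theta)=\sum_{t=1}^T\beta^{t-1}f_t(\theta)$. The supervisor controls the first $t-1$ steps with probability $\beta^{t-1}$, independently of $\omega$. So $M(\phi,\theta)\ge U(\theta)$ for every $\phi$.

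A rollout of $\phi$ first deviates at time $t$ with probability at most $\eta f_t(\phi)$. Since $\kappa<1$, Bernoulli's inequality gives
\[
\eta(T-t)=\kappa-\eta(t-1)\le\kappa\bigl(1-\eta(t-1)\bigr)\le\kappa\beta^{t-1}.
\]
Hence $V(\phi)\le\kappa U(\phi)$. By \eqref{eq:couple} and \eqref{eq:leader},
\[
U(\theta_N)\le\epsilon+\frac\kappa N\sum_{n=1}^NU(\theta_{n-1})+o(1).
\]
As $U$ is bounded, $\limsup_NU(\theta_N)\le\epsilon/(1-\kappa)$.

An unassisted policy first errs at time $t$ with probability at most $f_t(\theta)$, so $J(\theta)\le\sum_t(T-t+1)f_t(\theta)$. It remains to check that $T-t+1\le(T+1)\beta^{t-1}$. This is clear for $t=1$. For $t=2$ it follows from $\beta>(T-2)/(T-1)$ and $(T+1)(T-2)\ge(T-1)^2$. Each further increase of $t$ multiplies the left side by at most $(T-2)/(T-1)<\beta$.
\end{proof}

Sharing control within a trajectory can be impractical for a human supervisor. The threshold is unchanged if one coin is tossed per trajectory, so that RC is interleaved with a fraction $\beta$ of complete demonstrations. The bounds $M(\phi,\theta)\ge U(\theta)$ and $V\le\kappa U$ remain valid in that case, and the failure in the junction environment involves only the first coin.

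\subsection{Policy Class Size}
For a class of $K$ policies, the next theorem locates the loss level at which certain failure gives way to exponentially rare failure. The constants $C,c>0$ below depend only on $T$, $K$, $\nu$ and $\delta$.

\begin{theorem}\label{thm:size}
Let $K\ge2$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Suppose that $|\Theta|=K$ and that some policy in $\Theta$ has $H\le\epsilon$. With probability at least $1-Ce^{-cm}$, all RC iterates with $N\ge m$ satisfy
\[
J(\theta_N)\le(T+1)(1+\kappa)^{K-1}(\epsilon+\delta).
\]
\item[(b)] Let $1<r<\kappa$ and $0<\epsilon\le1/\sum_{\ell=0}^{K-1}r^\ell$. There is an environment with two controls and $K$ policies in which HC converges almost surely to the unique minimizer $\theta^*$ of $J$, with $H(\theta^*)=\epsilon$, while RC converges almost surely to a policy $\theta^\dagger$ with
\[
J(\theta^\dagger)\ge Tr^{K-1}\epsilon .
\]
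\item[(c)] In (b), let $r=2$, $\epsilon=2^{-K}$, $\kappa\ge6K$, $m\ge2\kappa$, and $\beta_n=\beta$ for $n>m$. With probability at least $1-Ce^{-cm}$, we have $\theta_N=\theta^\dagger$ for all $N\ge(1+6K/\kappa)m$.
\end{enumerate}
\end{theorem}

For $\beta=0$, the factors in (a) and (b) are $(T+1)T^{K-1}$ and, as $r\uparrow\kappa$, $T(T-1)^{K-1}$. Both are $(1+o(1))T^K$ when $K=o(T)$. Part (a) also shows that the case $\epsilon=0$ of Theorem~\ref{thm:main} requires an infinite class. Part (c) shows that the damage can be fast. The loss rises from $T2^{-K}$ to at least $T/2$ after only $6Km/\kappa$ RC trajectories, which for long horizons is a small fraction of the number of demonstrations.

\begin{proof}
Apply the Azuma--Hoeffding inequality to $S_N(\theta)-S_N(\theta')$, whose increments lie in $[-T,T]$. Take a union bound over $\theta,\theta'\in\Theta$ and $N\ge m$. Outside an event of probability at most
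\[
K^2\sum_{N\ge m}e^{-N(1-\nu)^2\delta^2/(2T^2)}\le Ce^{-cm},
\]
we have, for all $N\ge m$ and $\theta'\in\Theta$,
\begin{equation}\label{eq:conc}
\sum_{n=1}^NM_n(\theta_N)\le\sum_{n=1}^NM_n(\theta')+\delta N .
\end{equation}

(a) Use $\omega$ and one sequence of coins of rate $\beta$. For $P\subseteq\Theta$, let $D_P$ be the first $t$ at which the coin selects the robot and some member of $P$ errs at $x_t^*$, with $D_P=T$ if there is none. Put
\[
Q_P=\epsilon+\delta+\E[T-D_P].
\]
A demonstration, or a rollout of a member of $P$ at any rate $\beta_n\ge\beta$, can be coupled so that $D\ge D_P$.

Suppose that $\theta=\theta_N$ is not in $P=\{\theta_m,\dots,\theta_{N-1}\}$, and let $Z=\E\sum_{t\le D_P}e_\theta(x^*_t)$. Let $\theta^\circ\in\Theta$ have $H(\theta^\circ)\le\epsilon$. By \eqref{eq:couple}, every $n\le N$ has $M_n(\theta)\ge Z$ and $M_n(\theta^\circ)\le Q_P-\delta$. So \eqref{eq:conc} gives $Z\le Q_P$.

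The event $\{D_P\ge t\}$ does not depend on coin $t$. A union bound over $t$ therefore gives $\Prob(D_{P\cup\{\theta\}}<D_P)\le\eta Z$, and so
\[
Q_{P\cup\{\theta\}}\le Q_P+(T-1)\eta Z\le(1+\kappa)Q_P .
\]
The first error of $\theta$ on its own path comes by time $D_P$ with probability at most $Z$. Otherwise $\theta$ makes at most $T-D_P$ errors. Hence
\[
J(\theta)\le TZ+\E[T-D_P]\le(T+1)Q_P .
\]
Since $Q_\emptyset=\epsilon+\delta$ and $|P|\le K-1$, the claim follows by induction on the order in which policies first appear.

(b) Use the junction construction with types $\ell=0,\dots,K-1$ of probabilities $a_\ell=\epsilon r^\ell$. Put the remaining mass on a type where all policies play $0$. Equations \eqref{eq:junction} and \eqref{eq:rung} still hold. So $\chi_0,\dots,\chi_{K-1}$ is a ladder along which $H$ and $J$ increase strictly, with $H(\chi_0)=\epsilon$ and $J(\chi_{K-1})\ge Ta_{K-1}$. Apply Lemmas~\ref{lem:avg} and~\ref{lem:ladder}.

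(c) Use \eqref{eq:conc} with $\delta=\epsilon/2$. Let $N_i\ge m$ be the first time from which all iterates have index at least $i$, so that $N_0=m$. Suppose that $\theta_N=\chi_i$ for some $N\ge N_i$ and $i<K-1$. Taking $\theta'=\chi_{i+1}$ in \eqref{eq:conc} and using \eqref{eq:junction} gives
\[
\kappa a_i(N-N_i)-2a_iN\le\delta N\le a_iN/2 .
\]
Since $N_i\ge2\kappa$, it follows that
\[
N_{i+1}\le\frac{N_i}{1-5/(2\kappa)}+1\le\frac{N_i}{1-3/\kappa}.
\]
Thus $N_{K-1}\le m/(1-3K/\kappa)\le(1+6K/\kappa)m$.
\end{proof}

\section{Discussion and Future Work}
The inconsistency of RC found in~\cite{laskey} can occur with probability $1$, however many demonstrations are given and however well the class fits them. Its worst-case size is $\Lambda(\epsilon)$. Supervisor mixing gives a guarantee that vanishes with the HC error, for all classes, exactly when the robot controls fewer than one transition per trajectory on average.

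These results are compatible with no-regret guarantees. In our examples the RC iterates are eventually constant and minimize the empirical loss, so their regret is bounded. The failure requires that no policy imitate the supervisor everywhere: if $\pi^*\in\Theta$, then \eqref{eq:stable} forces every limit to have zero loss.

Our lower bounds are worst-case statements about unweighted data aggregation with the $0/1$ loss. They do not apply to every use of robot trajectories, and reweighting the observed states as in~\cite{liu} is one possible remedy. We have not determined whether $\Lambda(0)$ can be approached in the boundary case $\kappa=1$. It would also be useful to find the corresponding thresholds for continuous controls and for stochastic supervisors.

\end{document}
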